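\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Prob}{\mathcal{P}}
\newcommand{\wto}{\rightharpoonup}

\title{Sampling the Observation: Conditional Wasserstein Distances without Measurable Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Bayesian inverse problems, the conditional Wasserstein distance compares two joint measures through couplings that keep the observation fixed. The main result of Chemseddine, Hagemann and Wald identifies its $p$-th power with the expected transport cost between the posteriors. The usual proof integrates one optimal plan per observation, and calls on a measurable selection theorem to justify the integral. We give a short proof in which this integral never appears. We sample the observation, average finitely many plans, and take a weak limit. Besides disintegration, the only tools are the law of large numbers and Prokhorov's theorem. The proof covers every $p\in[1,\infty)$ under the original moment assumption, and the limit is itself an optimal plan. The same limit argument gives the dual formula behind conditional Wasserstein GANs, with no minimax theorem and no compactness assumption.
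\end{abstract}

\section{Introduction}
Conditional generative models are trained on a joint measure $P_{Y,X}$ of observations and parameters, but they are used to sample from the posteriors $P_{X|Y=y}$. One therefore wants a distance between joint measures that controls the posterior error. Chemseddine, Hagemann and Wald \cite{CHW} obtain such a distance $W_{p,Y}$ by admitting only couplings that are diagonal in $Y$. Their main result \cite[Proposition 3, Corollary 4]{CHW} is that
\begin{equation}\label{eq:main}
W_{p,Y}^p(P_{Y,X},P_{Y,Z})=\E_{y\sim P_Y}\big[W_p^p(P_{X|Y=y},P_{Z|Y=y})\big]
\end{equation}
and that an optimal diagonal coupling exists.

The inequality $\geq$ follows at once by disintegration. For $\leq$ one has to produce a cheap diagonal coupling. The standard construction picks an optimal plan $\gamma_y$ between the posteriors for every $y$ and integrates these plans against $P_Y$. This requires $y\mapsto\gamma_y$ to be measurable, which can fail (Section~\ref{sec:example}). The work of the proof thus lies in choosing the plans measurably.

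We observe that no such choice is needed. If $P_Y$ is replaced by the empirical measure of a sample $a_1,\dots,a_N$, the integral becomes a finite average, which makes sense for any choice of plans. This average is diagonal, but its marginals are slightly wrong. By the law of large numbers, both its marginals and its cost converge to the desired values. Any weak limit point is then the coupling we are looking for.

\paragraph{Contributions}
\begin{itemize}
\item We prove \eqref{eq:main}, together with attainment, without assuming any theorem of optimal transport or any selection theorem. A measurable family of almost everywhere optimal plans comes out as a corollary.
\item We derive the dual representation \cite[Proposition 8]{CHW} from the same compactness lemma. First moments suffice in place of compact supports, and the dual functions can be taken Lipschitz in both variables.
\end{itemize}

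\paragraph{Related work}
The identity \eqref{eq:main} has been found in several settings. For $p=2$ it appears in the study of the tangent space of the Wasserstein space \cite[Section 12.4]{AGS}, \cite[Chapter 4]{Gigli}. For $p=1$ it is part of the parametrized Kantorovich--Rubinstein theorem \cite[Theorem 2.1]{DPR}. It is restated in \cite[Proposition 1]{CHSW}, the extended version of \cite{CHW}.

The complete proofs that we know of rest on a measurable selection of plans, see \cite[Lemma 2.2]{DPR}, \cite[Lemma 12.4.7]{AGS}, \cite[Lemma 3.6]{PP}, \cite[Proposition 2.5]{HHT} and, most recently, \cite[Appendix D.1]{TI}. A common reference is \cite[Corollary 5.22]{Villani}, which combines the existence and stability of optimal plans with an abstract selection theorem. Alternatively, one could apply the general Kantorovich duality theorem to a cost that is infinite off the diagonal, in the formulation of \cite[Proposition 3.9]{PP}. Duality is also used in \cite[Section 2]{BPV} to show that the integrand in \eqref{eq:main} is measurable. Our proof of \eqref{eq:main} needs neither stability of optimality, nor selection, nor duality. It keeps only the tightness argument by which one shows that optimal plans exist.

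Discretizing and passing to a weak limit is a classical way to construct cyclically monotone plans, see \cite{McCann} and the proof of \cite[Theorem 5.10]{Villani}. We borrow this pattern, but discretize only the observation and leave the posteriors intact. We have not seen it used for \eqref{eq:main}.

Dual formulas in various generalities are given in \cite{DPR,HHT,KT,TI}. Our proof of the dual combines known ideas. It penalizes transport in the $Y$-direction, as in \cite{CGS}, \cite[Proposition 3.10]{PP} and \cite[Proposition 12]{CHW}, and it passes duality through an increasing sequence of costs, as in the proof of \cite[Theorem 5.10]{Villani}.

\section{Background}
Let $\Prob(\R^m)$ be the set of Borel probability measures on $\R^m$, and write $\wto$ for weak convergence. We use $f_\sharp$ for push-forwards, $\pi^{i,j}$ for coordinate projections and $\Gamma(\rho,\sigma)$ for the set of couplings of $\rho$ and $\sigma$. For $p\in[1,\infty)$ and arbitrary $\rho,\sigma\in\Prob(\R^d)$ put
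\[
W_p^p(\rho,\sigma)=\inf_{\gamma\in\Gamma(\rho,\sigma)}\int\|x_1-x_2\|^p\dd\gamma\in[0,\infty].
\]
We rely on four textbook facts from probability. For the first three see \cite[Sections 5.1 and 5.3]{AGS}.
\begin{itemize}
\item[(F1)] \emph{Disintegration.} Let $\rho\in\Prob(\R^n\times\R^m)$ have first marginal $P_Y$. There are measures $\rho_y\in\Prob(\R^m)$, unique for $P_Y$-a.e.\ $y$, such that for every Borel $f\geq0$ the function $y\mapsto\int f(y,x)\dd\rho_y(x)$ is Borel and has $P_Y$-integral $\int f\dd\rho$. A family with this measurability property is called a \emph{Borel family}.
\item[(F2)] \emph{Countably many test functions.} There is a countable set $\Phi_m\subset C_b(\R^m)$ such that $\rho_N\wto\rho$ in $\Prob(\R^m)$ if and only if $\int\phi\dd\rho_N\to\int\phi\dd\rho$ for all $\phi\in\Phi_m$. Thus the coordinates $\int\phi\dd\rho$ identify $\Prob(\R^m)$ with a subspace of $\R^{\N}$.
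\item[(F3)] \emph{Prokhorov's theorem.} In $\Prob(\R^m)$, a weakly convergent sequence is tight, and a tight sequence has a weakly convergent subsequence.
\item[(F4)] \emph{Strong law of large numbers.} Given $\rho\in\Prob(\R^m)$ and countably many $\rho$-integrable Borel functions $g$, there are points $a_1,a_2,\dots$ such that, for each $g$, all values $g(a_i)$ are finite and $\frac1N\sum_{i=1}^Ng(a_i)\to\int g\dd\rho$. Indeed, almost every i.i.d.\ sample from $\rho$ will do.
\end{itemize}
All our plans are obtained from the following standard lemma.

\begin{lemma}\label{lem:limit}
Let $\rho_N\wto\rho$ and $\sigma_N\wto\sigma$ in $\Prob(\R^m)$, and let $\gamma_N\in\Gamma(\rho_N,\sigma_N)$. Then there is $\gamma\in\Gamma(\rho,\sigma)$ such that
\[
\int g\dd\gamma\leq\limsup_{N\to\infty}\int g\dd\gamma_N\qquad\text{for all continuous }g\geq0.
\]
\end{lemma}
\begin{proof}
For compact $K$ we have $\gamma_N((K\times K)^c)\leq\rho_N(K^c)+\sigma_N(K^c)$. By (F3), the sequence $(\gamma_N)$ is therefore tight and has a subsequence $\gamma_{N_k}\wto\gamma$. Projections are continuous, so $\gamma\in\Gamma(\rho,\sigma)$. For $M>0$,
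\[
\int\min(g,M)\dd\gamma=\lim_{k\to\infty}\int\min(g,M)\dd\gamma_{N_k}\leq\limsup_{N\to\infty}\int g\dd\gamma_N.
\]
Let $M\to\infty$ and use monotone convergence.
\end{proof}

\section{A Simple Example}\label{sec:example}
The following example, which is not used later, shows the obstacle that a proof of \eqref{eq:main} has to deal with. Take independent random variables $Y,X,Z$, uniformly distributed on
\[
[0,1],\qquad\{(0,0),(1,1)\},\qquad\{(1,0),(0,1)\},
\]
respectively. The two posteriors sit on complementary corners of the unit square. They can be matched along the horizontal sides or along the vertical sides, and both matchings are optimal.

Let $V\subset[0,1]$ be a set that is not Lebesgue measurable. Let $\gamma_y$ be the horizontal matching for $y\in V$ and the vertical one otherwise. The mass that $\gamma_y$ sends from $(0,0)$ to $(1,0)$ is $\frac12\mathbf 1_V(y)$. Hence $\int\gamma_y\dd P_Y(y)$ is undefined, although every $\gamma_y$ is optimal. In contrast, the finite averages $\frac1N\sum_{i=1}^N\gamma_{a_i}$ exist even for this family.

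\section{Conditional Wasserstein Distance}
\begin{definition}[\cite{CHW}]\label{def:cond}
Let $A\subset\R^n$ and $B\subset\R^d$ be Borel sets, let $p\in[1,\infty)$, and let $Y\colon\Omega\to A$ and $X,Z\colon\Omega\to B$ be random variables with finite $p$-th moments. With $\Delta(y)=(y,y)$, set
\begin{align*}
\Gamma_Y&=\{\alpha\in\Gamma(P_{Y,X},P_{Y,Z}):\pi^{1,3}_\sharp\alpha=\Delta_\sharp P_Y\},\\
W_{p,Y}^p(P_{Y,X},P_{Y,Z})&=\inf_{\alpha\in\Gamma_Y}\int\|(y_1,x_1)-(y_2,x_2)\|^p\dd\alpha.
\end{align*}
\end{definition}

We abbreviate
\[
\mu=P_{Y,X},\quad\nu=P_{Y,Z},\quad\mu_y=P_{X|Y=y},\quad\nu_y=P_{Z|Y=y},\quad w(y)=W_p^p(\mu_y,\nu_y).
\]
Every coupling of $\mu$ and $\nu$ is concentrated on $(A\times B)^2$, so we may regard all measures as measures on the ambient Euclidean spaces. Under any $\alpha\in\Gamma(\mu,\nu)$ the coordinate $y_1$ has law $P_Y$. Hence, for such $\alpha$,
\begin{equation}\label{eq:diag}
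\alpha\in\Gamma_Y\iff y_1=y_2\ \ \alpha\text{-a.e.}\iff\int\|y_1-y_2\|\dd\alpha=0.
\end{equation}
In particular, the cost of a plan $\alpha\in\Gamma_Y$ is $\int\|x_1-x_2\|^p\dd\alpha$. Finally, let $\iota_y(x_1,x_2)=(y,x_1,y,x_2)$.

\begin{proposition}\label{prop:main}
In the setting of Definition~\ref{def:cond}, the function $w$ is Borel and $P_Y$-integrable, the infimum over $\Gamma_Y$ is attained, and
\[
W_{p,Y}^p(P_{Y,X},P_{Y,Z})=\E_{y\sim P_Y}\big[W_p^p(P_{X|Y=y},P_{Z|Y=y})\big].
\]
\end{proposition}

\begin{proof}
\emph{The expectation is well defined.} Suppose that $\rho_N\wto\rho$, $\sigma_N\wto\sigma$ and $W_p^p(\rho_N,\sigma_N)\leq t$. Lemma~\ref{lem:limit}, applied to couplings of cost at most $t+1/N$, gives $W_p^p(\rho,\sigma)\leq t$. So $W_p^p$ has closed sublevel sets. The map $y\mapsto(\mu_y,\nu_y)$ is Borel, because its countably many coordinates from (F2) are. Hence $w$ is Borel. It is integrable since $w(y)\leq2^{p-1}\int\|x\|^p\dd(\mu_y+\nu_y)$.

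\medskip
\emph{The inequality $\geq$.} This part is as in \cite{CHW}. Let $\alpha\in\Gamma_Y$, and let $\gamma_y$ be the conditional law of $(x_1,x_2)$ given $y_1=y$ under $\alpha$. By \eqref{eq:diag}, the pairs $(y_1,x_1)$ and $(y_1,x_2)$ have laws $\mu$ and $\nu$. Uniqueness in (F1) gives $\gamma_y\in\Gamma(\mu_y,\nu_y)$ for $P_Y$-a.e.\ $y$, and so
\begin{equation}\label{eq:lower}
\int\|x_1-x_2\|^p\dd\alpha=\iint\|x_1-x_2\|^p\dd\gamma_y\dd P_Y(y)\geq\int w\dd P_Y.
\end{equation}

\medskip
\emph{The inequality $\leq$ and attainment.} Apply (F4) to $P_Y$ and the functions
\[
w,\qquad y\mapsto\int\phi(y,x)\dd\mu_y(x),\qquad y\mapsto\int\phi(y,x)\dd\nu_y(x)\qquad(\phi\in\Phi_{n+d}),
\]
and fix the resulting points $a_1,a_2,\dots$. By (F1) and (F2),
\begin{equation}\label{eq:sample}
\frac1N\sum_{i=1}^N\delta_{a_i}\otimes\mu_{a_i}\wto\mu,\qquad
\frac1N\sum_{i=1}^N\delta_{a_i}\otimes\nu_{a_i}\wto\nu,\qquad
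\frac1N\sum_{i=1}^Nw(a_i)\to\int w\dd P_Y.
\end{equation}
For each $i$, take any $\eta_i\in\Gamma(\mu_{a_i},\nu_{a_i})$ of cost at most $w(a_i)+2^{-i}$, and put
\[
\alpha_N=\frac1N\sum_{i=1}^N(\iota_{a_i})_\sharp\eta_i.
\]
The two marginals of $\alpha_N$ are the first two averages in \eqref{eq:sample}, and
\[
\int\|y_1-y_2\|\dd\alpha_N=0,\qquad
\int\|x_1-x_2\|^p\dd\alpha_N\leq\frac1N\sum_{i=1}^Nw(a_i)+\frac1N.
\]
Lemma~\ref{lem:limit} now yields $\alpha\in\Gamma(\mu,\nu)$ with
\[
\int\|y_1-y_2\|\dd\alpha=0,\qquad\int\|x_1-x_2\|^p\dd\alpha\leq\int w\dd P_Y.
\]
This plan belongs to $\Gamma_Y$ by \eqref{eq:diag}, and it attains the lower bound \eqref{eq:lower}.
\end{proof}

The measurable family of optimal plans, from which the usual proof starts, is now a consequence.

\begin{corollary}\label{cor:plans}
There is a Borel family $(\gamma_y)$ such that $\gamma_y$ is an optimal plan between $\mu_y$ and $\nu_y$ for $P_Y$-a.e.\ $y$. The optimal plans in $\Gamma_Y$ are exactly the measures $\int(\iota_y)_\sharp\gamma_y\dd P_Y(y)$ formed from such families.
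\end{corollary}
\begin{proof}
Let $\alpha\in\Gamma_Y$ be optimal. Such a plan exists by Proposition~\ref{prop:main}. By \eqref{eq:diag} it has the stated form, with $\gamma_y$ as in \eqref{eq:lower}. Both sides of \eqref{eq:lower} are finite and equal, so $\gamma_y$ has cost $w(y)$ for a.e.\ $y$. Conversely, the measure formed from such a family has marginals $\mu$ and $\nu$ by (F1), is concentrated on $\{y_1=y_2\}$, and has cost $\int w\dd P_Y$.
\end{proof}

\begin{remark}
The order of the choices in the proof of Proposition~\ref{prop:main} matters. The points $a_i$ are fixed first, and the plans $\eta_i$ are chosen afterwards. No expectation over the sample is taken, so it is irrelevant how the plans depend on it. It also matters that only $Y$ is sampled. If one samples triples from $P_{Y,X,Z}$ and the observations are distinct, then the two empirical measures have only one diagonal coupling, and its limit need not be optimal \cite[Section 6]{CHSW}.
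\end{remark}

\section{Dual Representation}
For $p=1$, the dual of $W_{1,Y}$ is the loss of conditional Wasserstein GANs \cite{AO}. It is computed in \cite[Proposition 8]{CHW} for compact $A$ and $B$ by a minimax argument. In the previous section we kept the diagonal constraint and relaxed the marginals. Here we keep the marginals, relax the diagonal constraint, and again conclude with Lemma~\ref{lem:limit}.

We use the ordinary Kantorovich--Rubinstein theorem in the following form. So that no duality theorem is taken for granted, Appendix~\ref{app:KR} proves it from finite matchings.

\begin{lemma}\label{lem:KR}
Let $|\cdot|$ be a norm on $\R^m$, and let $\rho,\sigma\in\Prob(\R^m)$ have finite first moments. Then some $\gamma\in\Gamma(\rho,\sigma)$ satisfies
\[
\int|u-v|\dd\gamma(u,v)\leq\sup\Big\{\int h\dd(\rho-\sigma):h\text{ bounded and $1$-Lipschitz for }|\cdot|\Big\}.
\]
\end{lemma}

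Let $\tilde D$ consist of the bounded upper semicontinuous functions $h\colon A\times B\to\R$ for which every $h(y,\cdot)$ is $1$-Lipschitz. Let $D_{\mathrm{Lip}}$ consist of those $h\in\tilde D$ that are also Lipschitz in $(y,x)$, with an arbitrary constant.

\begin{proposition}\label{prop:dual}
In the setting of Definition~\ref{def:cond} with $p=1$,
\[
W_{1,Y}(P_{Y,X},P_{Y,Z})=\sup_{h\in\tilde D}\E[h(Y,X)-h(Y,Z)]=\sup_{h\in D_{\mathrm{Lip}}}\E[h(Y,X)-h(Y,Z)].
\]
\end{proposition}
\begin{proof}
For $h\in\tilde D$ and $\alpha\in\Gamma_Y$, \eqref{eq:diag} gives
\[
\E[h(Y,X)-h(Y,Z)]=\int\big(h(y_1,x_1)-h(y_1,x_2)\big)\dd\alpha\leq\int\|x_1-x_2\|\dd\alpha.
\]
Thus both suprema are at most $W_{1,Y}(\mu,\nu)$. It remains to show $W_{1,Y}(\mu,\nu)\leq s$, where $s$ is the supremum over the smaller class $D_{\mathrm{Lip}}$. Note that $s\leq\E\|X-Z\|<\infty$.

Let $N\in\N$. A bounded function that is $1$-Lipschitz for the norm $N\|y\|+\|x\|$ on $\R^n\times\R^d$ restricts to an element of $D_{\mathrm{Lip}}$. Hence Lemma~\ref{lem:KR} provides $\alpha_N\in\Gamma(\mu,\nu)$ with
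\[
N\int\|y_1-y_2\|\dd\alpha_N+\int\|x_1-x_2\|\dd\alpha_N\leq s.
\]
The first integral is at most $s/N$ and the second is at most $s$. By Lemma~\ref{lem:limit} and \eqref{eq:diag}, there is $\alpha\in\Gamma_Y$ of cost at most $s$.
\end{proof}

\section{Conclusions}
The equality between the conditional transport cost and the expected posterior cost is immediate for finitely many observations. We have seen that the law of large numbers and one weak limit carry it over to every $P_Y$, and produce an optimal plan along the way. The same limit, taken along penalized plans, gives the dual. Selection theorems remain the appropriate tool when one needs a Borel choice of plans that is optimal for every single $y$. Corollary~\ref{cor:plans} gives optimality for almost every $y$, which is the most that the joint measures determine.

\appendix
\section{Proof of Lemma~\ref{lem:KR}}\label{app:KR}
This classical argument is needed only for Proposition~\ref{prop:dual}. The potential is built as in \cite{Rock}, see also \cite[Chapter 5]{Villani}.

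\begin{proof}
Call the supremum $S$, and put $\tau_R(u)=|u|\mathbf 1_{\{|u|>R\}}$ for $R\in\N$. By (F2) and (F4) there are points $u_i,v_i$ such that
\[
\rho_N=\frac1N\sum_{i=1}^N\delta_{u_i}\wto\rho,\qquad\sigma_N=\frac1N\sum_{i=1}^N\delta_{v_i}\wto\sigma,
\]
and $\int\tau_R\dd(\rho_N+\sigma_N)\to\int\tau_R\dd(\rho+\sigma)$ for every $R$.

Fix $N$, and let $v_1',\dots,v_N'$ be a reordering of $v_1,\dots,v_N$ that minimizes $\sum_i|u_i-v_i'|$. In the complete directed graph on $\{1,\dots,N\}$, give the arc $i\to j$ the length $\ell_{ij}=|u_i-v_j'|-|u_j-v_j'|$. No cycle has negative length, since reassigning the points along it would improve the matching. So among the walks starting at $i$, including the empty one, there is one of least length $t_i$, and $t_i\leq\ell_{ij}+t_j$ for all $i,j$. The function
\[
h_N(u)=\min_{j\leq N}\big(|u-v_j'|-|u_j-v_j'|+t_j\big)
\]
is $1$-Lipschitz, with $h_N(u_i)\geq t_i$ and $h_N(v_i')\leq t_i-|u_i-v_i'|$. The coupling $\gamma_N=\frac1N\sum_i\delta_{(u_i,v_i')}\in\Gamma(\rho_N,\sigma_N)$ therefore satisfies
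\begin{equation}\label{eq:finite}
\int|u-v|\dd\gamma_N\leq\int h_N\dd(\rho_N-\sigma_N).
\end{equation}

Subtracting a constant, we may assume $h_N(0)=0$, so that $|h_N(u)|\leq|u|$. By the Arzel\`a--Ascoli theorem we pass to a subsequence along which $h_N$ converges locally uniformly to a $1$-Lipschitz function $h$. The truncation $h^R=\max(-R,\min(h,R))$ is bounded and $1$-Lipschitz, and
\[
|h_N-h^R|\leq\sup_{|u|\leq R}|h_N(u)-h(u)|+2\tau_R\qquad\text{on }\R^m.
\]
Along the subsequence, \eqref{eq:finite} thus gives
\[
\limsup_{N}\int|u-v|\dd\gamma_N\leq\int h^R\dd(\rho-\sigma)+2\int\tau_R\dd(\rho+\sigma)\leq S+2\int\tau_R\dd(\rho+\sigma).
\]
The last integral tends to $0$ as $R\to\infty$. Applying Lemma~\ref{lem:limit} to the subsequence yields the required $\gamma$.
\end{proof}

\end{document}
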